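# On the largest barrier update in the full modified-Newton step interior-point algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang and Xu analyzed a full-step interior-point algorithm for linear optimization with the proximity function $\Psi_s(v)=\|e-v\|^2$ and the update $\theta=1/(3\sqrt n)$. Its steps are guaranteed to be feasible while $\Psi_s<1$. We ask how far $\theta=\gamma/\sqrt n$ can be raised, for fixed $\gamma$ and sufficiently large $n$, when the starting point satisfies $\Psi_s\le\tau$. An example shows that the iterates can leave the region $\Psi_s<1$ once $\gamma$ exceeds an explicit number $\Gamma(\tau)<\sqrt3$. We prove that they never leave it if $\gamma<\Gamma(\tau)$ and $\gamma\le1.48$. Thus $\Gamma(\tau)$ is the exact limit for $0.83\le\tau<1$, and for the original threshold $\tau=1/2$ the limit lies between $1.48$ and $1.68$. For $\gamma\ge1.85$, a run started on the central path can produce a negative variable. The positive result rests on orthogonality between steps of different iterations, and it fails for monotone horizontal complementarity problems.**

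***Index Terms*— linear optimization, interior-point algorithm, modified-Newton direction, worst-case example, complexity analysis.**

## I. INTRODUCTION

Among the interior-point methods (IPMs) for linear optimization (LO) that followed Karmarkar's work [1], the full-step methods are the simplest [2]. They take one undamped step, multiply the barrier parameter by $1-\theta$, and repeat. Their iteration count is essentially proportional to $1/\theta$, so the question is how large $\theta=\gamma/\sqrt n$ may be.

Zhang and Xu [3] studied such a method based on the simple function

$$\Psi_s(v)=\sum_{i=1}^n(1-v_i)^2 .$$

They proved that the full step is feasible and quadratically convergent in the region $\Psi_s<1$, and that $\gamma=1/3$ preserves $\Psi_s\le1/2$. The direction is due to Darvay [4], whose analysis allows $\gamma=1/2$. The standard value for the classic-Newton direction is $1/\sqrt2$ [2].

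These analyses consider one iteration at a time. They do not tell whether one problem can be worst possible at every iteration. The same holds for sharper single-step estimates such as those of Hildebrand [5]. The lower bounds in [6], [7] do follow whole runs, but they concern the order of the iteration count and do not locate $\gamma$.

In this paper we follow whole runs of the algorithm of [3]. For a starting threshold $0<\tau<1$ put

$$U=1-\sqrt{1-\tau},\qquad \Gamma(\tau)=\sqrt{4-(1+U^2)^2}. \tag{1}$$

For fixed $\tau,\gamma$ and all sufficiently large $n$, we prove the following.

- If $\gamma<\Gamma(\tau)$ and $\gamma\le1.48$, every run on every LO problem stays in the region $\Psi_s<1$ (Theorem 7).
- If $\gamma>\Gamma(\tau)$, some run leaves this region (Theorem 8). The two statements match for $\tau\ge0.83$.
- If $\gamma\ge1.85$, some run that starts on the central path loses feasibility (Theorem 10).

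We know of no published analysis of either direction that reaches $1.48$. For the present algorithm, keeping a level set of $\Psi_s$ invariant cannot go beyond $\sqrt2$ (Remark 1). We use instead that each primal step is orthogonal to the dual steps of *other* iterations. This fact is elementary and well known. The idea of using relations between iterations both to prove bounds and to build worst cases comes from performance estimation for first-order methods [8], [9].

Section II recalls the algorithm and relates consecutive steps. Section III studies the simple function after one iteration. Section IV proves the positive result, Section V gives the examples, and Section VI concludes.

Products, quotients and scalar functions of vectors are componentwise, and $\|\cdot\|$ is the 2-norm. We write $e$ for the all-one vector, $\hat e=e/\sqrt n$, and $e_i$ for the unit vectors. A term $o(1)$ tends to zero as $n\to\infty$ with $\gamma$ fixed; for vectors this is meant in the 2-norm.

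## II. THE MODIFIED-NEWTON DIRECTION FOR LO

### A. The algorithm

Let $A\in R^{m\times n}$ have rank $m$, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

For a strictly feasible pair $(x,s)$ and $\mu>0$, let $v=\sqrt{xs/\mu}$. The modified-Newton direction is the unique solution of

$$A\triangle x=0,\qquad A^T\triangle y+\triangle s=0,\qquad s\triangle x+x\triangle s=2\mu(v-v^2). \tag{2}$$

Step $k=0,1,\dots$ adds this direction to $(x^k,s^k)$ and then sets $\mu_{k+1}=(1-\theta)\mu_k$. The algorithm stops when $x^Ts<\varepsilon$; we ignore this test except when counting iterations. We write

$$\Psi_k=\Psi_s(v^k),\qquad \theta=\frac{\gamma}{\sqrt n},\qquad \kappa=\frac1{\sqrt{1-\theta}},\qquad \beta=\frac{\gamma^2}{4}.$$

Note that $\sqrt n(\kappa-1)\to\sqrt\beta$.

### B. Scaling

Put $d^k=\sqrt{x^k/s^k}$ and $r^k=e-v^k$. The last equation of (2) says that, for some vector $g^k$,

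$$\triangle x^k=\sqrt{\mu_k}\,d^k(r^k+g^k),\qquad \triangle s^k=\sqrt{\mu_k}\,\frac{r^k-g^k}{d^k}. \tag{3}$$

The vectors $2r^k$ and $2g^k$ are $p_v$ and $q_v$ of [3]. Since $(\triangle x^k)^T\triangle s^k=0$,

$$\Psi_k=\|r^k\|^2=\|g^k\|^2. \tag{4}$$

The new pair is $x^{k+1}=\sqrt{\mu_k}\,d^k(e+g^k)$, $s^{k+1}=\sqrt{\mu_k}\,(e-g^k)/d^k$. It is strictly feasible exactly when $\|g^k\|_\infty<1$. In that case, with $\omega(t)=1-\sqrt{1-t^2}$,

$$r^{k+1}=\kappa\,\omega(g^k)-(\kappa-1)e,\qquad d^{k+1}=d^k\sqrt{\frac{e+g^k}{e-g^k}}. \tag{5}$$

Conversely, we may prescribe a starting point and vectors $g^k$, and define the steps by (3) and (5). Suppose every $\triangle x^k$ lies in the null space of $A$ and every $\triangle s^k$ in its row space. Then, by uniqueness in (2), the algorithm takes these steps on the problem with $b=Ax^0$ and $c=s^0$.

### C. Two consecutive steps

Fix $k$ with $\|g^k\|_\infty<1$, and write

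$$g=g^k,\quad h=g^{k+1},\quad z=\sqrt{e-g^2},\quad E=\frac{e+g}{z},\quad \tilde r=\frac{r^k-g^2}{z},\quad \tilde g=\frac{g(e-r^k)}{z}.$$

*Lemma 1:* The products $(\triangle x^{k+1})^T\triangle s^k$ and $(\triangle s^{k+1})^T\triangle x^k$ both vanish if and only if

$$h^T\tilde g=(r^{k+1})^T\tilde r, \tag{6}$$

$$h^T\tilde r=(r^{k+1})^T\tilde g. \tag{7}$$

Their sum vanishes if and only if (6) holds. Moreover, $\|\tilde r\|=\|\tilde g\|$.

*Proof:* We have $d^{k+1}=d^kE$, $\ E(r^k-g)=\tilde r-\tilde g$ and $(r^k+g)/E=\tilde r+\tilde g$. Up to the factor $\sqrt{\mu_k\mu_{k+1}}$, the two products are therefore

$$(r^{k+1}+h)^T(\tilde r-\tilde g)\quad\text{and}\quad(r^{k+1}-h)^T(\tilde r+\tilde g).$$

Add and subtract them. The last claim follows from $\tilde r^2-\tilde g^2=(r^k)^2-g^2$ and (4). ■

In particular, (6) and (7) hold in every run on an LO problem.

## III. THE SIMPLE FUNCTION AFTER ONE ITERATION

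For $0\le\sigma\le1$ define the convex function

$$T(\sigma)=(n-1)(\kappa-1)^2+\left(1-\kappa\sqrt{1-\sigma}\right)^2 .$$

*Lemma 2:* If $\Psi_k<1$, then $\Psi_{k+1}\le T(\Psi_k)$. Equality holds if $g^k$ has at most one nonzero entry.

*Proof:* By (5), $\Psi_{k+1}=\sum_i\bigl(1-\kappa\sqrt{1-(g_i^k)^2}\bigr)^2$. This is convex in the numbers $(g_i^k)^2$, whose sum is $\Psi_k$. So it is largest when one of them carries the whole sum. ■

As $n\to\infty$, $T(\sigma)$ tends uniformly to $\beta+(1-\sqrt{1-\sigma})^2$. Let $\gamma<2$ and put

$$a=1-\sqrt{1-\beta},\qquad\text{so that}\qquad\beta=2a-a^2 .$$

For large $n$ we have $T(0)<1<T(1)$. Hence there is a unique $\sigma_n\in(0,1)$ with $T(\sigma_n)=1$, and $T(\sigma)<1$ exactly for $\sigma<\sigma_n$. Clearly $\sigma_n\to1-a^2$. With $U$ as in (1), $T(\tau)-\sigma_n\to 2a-1+U^2$. A direct calculation shows that

$$\lim_{n\to\infty}\bigl(T(\tau)-\sigma_n\bigr)\ \text{ has the sign of }\ \gamma-\Gamma(\tau). \tag{8}$$

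Next we show that a large $\Psi_{k+1}$ forces $g^k$ to concentrate on one entry. Let $\Psi_k<1$. The *leading index* of step $k$ is an index at which $|g_i^k|$ is largest. Let $\rho_k$ be the norm of the remaining entries, and let $\nu_k=\sqrt{1-\|g^k\|_\infty^2}$. Then

$$\rho_k^2=\Psi_k-1+\nu_k^2<\nu_k^2. \tag{9}$$

The function $F(\nu)=\nu-\omega(\nu)$ is concave, and it increases on $[0,1/\sqrt2]$.

*Lemma 3:* If $\Psi_k<1$, then $\Psi_{k+1}=\beta+\|\omega(g^k)\|^2+o(1)$ and

$$(1-\nu_k)^2\le\|\omega(g^k)\|^2\le(1-\nu_k)^2+\omega(\rho_k)^2\le1-2F(\nu_k).$$

The nonleading entries of $\omega(g^k)$ have sum at most $\omega(\rho_k)$. If $\|\omega(g^k)\|^2>0.18$, then $\nu_k<1/\sqrt2$.

*Proof:* Since $e^T\omega(g^k)\le\|g^k\|^2<1$, the first claim follows from (5). The ratio $\omega(t)/t^2$ increases with $|t|$, which bounds the nonleading sum. The displayed inequalities follow from this bound, (9), and the identity $(1-\nu)^2+\omega(\nu)^2=1-2F(\nu)$. Finally, $\omega(t)^2\le0.18\,t^2$ when $t^2\le1/2$. ■

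## I­V. FULL MODIFIED-NEWTON STEPS WITH A LARGER UPDATE

Throughout this section $\gamma\in(0,1.48]$ is fixed, so $\beta\le0.5476$ and $a\le0.3274$.

We call step $k$ *critical* if $\Psi_{k+1}\ge\sigma_n$. If step $k$ is not critical, Lemma 2 gives $\Psi_{k+2}<1$. So it suffices to study the following situation.

**(H)** $k\ge1$ and $\Psi_{k-1},\Psi_k,\Psi_{k+1}<1$. Step $k$ is critical. If step $k-1$ is also critical, its leading index differs from that of step $k$.

### A. Some useful tools

Lemmas 5 and 6 are proved by contradiction. We take counterexamples with $n\to\infty$, and pass to a subsequence on which all case distinctions are constant and the finitely many bounded scalars used below converge. *All estimates in Subsections A–C refer to these limits*, so terms $o(1)$ are omitted.

Assume (H), and use the notation of Section II-C. Let the leading index of step $k$ be 1. Equations (6) and (7) are unchanged when $g$ and $h$ both change sign, so we may assume $t:=g_1>0$. Put

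$$p=\omega(g^{k-1}),\quad u=\omega(g),\quad \nu=\nu_k,\quad \nu'=\nu_{k+1},\quad \rho=\rho_k,\quad \delta=\rho_{k+1}.$$

Thus $t=\sqrt{1-\nu^2}$ and $u_1=1-\nu$.

Since $1-a^2\le\Psi_{k+1}\le1$, Lemma 3 gives $a\le\nu\le1/\sqrt2$ and $F(\nu)\le a$. Now $F(0.42)>0.3275$, and $F(\nu)/\nu$ decreases. Hence

$$a\le\nu\le1.283a,\qquad \nu<0.42,\qquad t>0.9075,\qquad u_1>0.58. \tag{10}$$

If step $k+1$ is critical, the two upper bounds on $\nu$ hold for $\nu'$ as well.

The entries of $z$ are bounded away from zero, so (5) gives

$$r^{k+1}=u-\sqrt\beta\,\hat e,\qquad \tilde r=\frac{p-g^2}{z}-\sqrt\beta\,\hat e,\qquad \tilde g=\frac{g(e-p)}{z}. \tag{11}$$

Vectors of bounded 1-norm, such as $p$, $u$ and $g^2$, are orthogonal to $\hat e$ in the limit. With $\lambda=(1-p_1)/\nu$ we have

$$\tilde g_1=t\lambda,\qquad \tilde r_1=\nu-\lambda. \tag{12}$$

*Lemma 4:* One has $\lambda\ge0.99$. If step $k-1$ is not critical, then also

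$$\rho^2\le\nu^2-a^2\le0.07,\qquad \omega(\rho)^2\le0.0013 .$$

*Proof:* Suppose step $k-1$ is critical. Its leading index is not 1, so $|g_1^{k-1}|\le\nu_{k-1}<0.42$. Hence $p_1<0.1$ and $\lambda>1$.

Otherwise $\Psi_k\le1-a^2\le\Psi_{k+1}$. The bound on $\rho^2$ follows from (9) and (10). Consequently,

$$\omega(\rho)^2\le\rho^4/3.85\le\min\{0.0013,\ 0.008\nu\}.$$

By Lemma 3, $\Psi_k\le\Psi_{k+1}$ implies $p_1^2\le u_1^2+0.008\nu$. Since $u_1>0.58$, we get $p_1\le u_1+0.01\nu$, that is, $\lambda\ge0.99$. ■

### B. Consecutive critical steps

*Lemma 5:* Let $n$ be sufficiently large and assume (H). If step $k+1$ is critical, its leading index differs from that of step $k$.

*Proof:* Suppose both leading indices are 1. By (11) and (12), equation (6) reads

$$\lambda(th_1+u_1)=\beta+u_1\nu+S,\qquad S=\sum_{i\ne1}\frac{u_i(p_i-g_i^2)-h_ig_i(1-p_i)}{z_i}.$$

For $i\ne1$ we have $z_i\ge t$. Therefore

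$$|S|\le\frac{\omega(\nu)+\nu\nu'}{t}\le0.71\nu<\min\{0.3,\ a\}.$$

As $a\le\beta$, the right side of the equation lies in $(0,1.1)$.

If $h_1>0$, the left side is at least $0.99(0.9075^2+0.58)>1.3$. If $h_1<0$, then

$$t|h_1|\ge1-\max\{\nu,\nu'\}^2\ge1-a\ge u_1,$$

so the left side is not positive. Both cases are impossible. ■

### C. The iterates stay in the neighborhood

*Lemma 6:* Let $n$ be sufficiently large and assume (H). Then $\Psi_{k+2}<1$.

*Proof:* Suppose $\Psi_{k+2}\ge1$. Then step $k+1$ is critical, and by Lemma 5 its leading index is some $j\ne1$. Lemma 3 gives $2F(\nu')\le\beta$, so $\nu'<0.33$. By (9) and Lemma 3,

$$\delta\le0.33,\qquad \delta^2\le\beta-2F(\nu)+\nu'^2\le0.657-2F(\nu). \tag{13}$$

Let $l$ be the leading index of step $k-1$, and let $w=\nu_{k-1}$. We have $\|p\|^2\ge t^2-\beta>0.18$. Lemma 3 and $t^2\le\Psi_k\le1$ then give $2F(w)\le\beta+\nu^2<2F(1/2)$ and $\beta+(1-w)^2\le1$. Thus

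$$w<\tfrac12,\qquad \beta\le2w-w^2,\qquad p_l=1-w,\qquad p_i\le\omega(w)<0.134\quad(i\ne l). \tag{14}$$

*Case 1: $l=1$.* By (H), step $k-1$ is not critical, so all of Lemma 4 applies. Also $w=\lambda\nu$.

Outside index 1, the vector $\tilde g$ has norm at most $\rho/\sqrt{1-\rho^2}\le1.04\rho$. There $r^{k+1}$ has norm at most $\sqrt{\beta+0.0013}\le0.741$. Furthermore, $\omega(w)\le0.268w\le0.113\lambda$, so

$$|\tilde r_j|\le1.04\max\{\omega(w),\rho^2\}\le0.118\lambda .$$

From (7) and $\|\tilde r\|=\|\tilde g\|$ we obtain

$$u_1t\lambda-0.771\rho\ \le\ (r^{k+1})^T\tilde g\ =\ h^T\tilde r\ \le\ 0.118\lambda+\delta\sqrt{t^2\lambda^2+0.076}.$$

Division by $t\lambda\ge0.898$ yields

$$1-\nu\le0.131+0.86\rho+1.05\delta\le0.131+1.36\sqrt{\rho^2+\delta^2}. \tag{15}$$

The inequality $2F(\nu')\le\beta$ can be written as

$$(\nu'-a)(2-\nu'-a)\le\omega(\nu')^2<0.0032,$$

and it implies $\nu'^2-a^2\le0.0016$. By (9) and Lemmas 3 and 4,

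$$\rho^2+\delta^2\le(\nu^2-a^2)+(\beta+u_1^2+0.0013-1+\nu'^2)\le\beta-2\nu(1-\nu)+0.003 .$$

Since $\nu\ge a$, the last expression is at most $a^2+0.003<0.111$. So (15) gives $1-\nu<0.59$. But then $\nu>0.41$, and the last expression is below $0.08$. Now (15) gives $1-\nu<0.52$, contrary to (10).

*Case 2: $l\ne1$.* Put $\zeta=E(p-g)$, so that $\tilde r-\tilde g=\zeta-\sqrt\beta\,\hat e$. Let

$$Z=-\zeta_1=\frac{(t-p_1)(1+t)}{\nu}\ \ge\ \bar Z:=\frac{(t-\omega(w))(1+t)}{\nu}.$$

The vector $\zeta+g$ has bounded 1-norm, so $\hat e^T\zeta=-\hat e^Tg$. Hence the equation $(r^{k+1}+h)^T(\tilde r-\tilde g)=0$ implies

$$u_1Z\le C+\delta\|\tilde r-\tilde g\|,\qquad C=\beta+\sqrt\beta\,\hat e^Tg+(u_j+h_j)\zeta_j+\sum_{i\ne1,j}u_i\zeta_i. \tag{16}$$

We first bound $C$. Checking both signs of $g_i$ shows that

$$-\frac{|g_i|(1+|g_i|)}{z_i}\le\zeta_i\le\frac{(p_i+|g_i|)\,z_i}{1+|g_i|}. \tag{17}$$

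Let $\eta=|g_j|<0.42$. Since $-z_j\le u_j+h_j\le2-z_j\le1/z_j$, we get

$$(u_j+h_j)\zeta_j\le\max\left\{\frac{p_j+\eta}{1+\eta},\ \eta(1+\eta)\right\}\le1-w+w\eta. \tag{18}$$

The last step uses $p_j\le1-w$ and $1-w+w\eta\ge(1+\eta)/2$.

If $j=l$, then (14) and (17) give $\zeta_i\le0.36$ for $i\ne1,j$. The sum in $C$ is then at most $0.36\,\omega(\nu)$. If $j\ne l$, then $p_j<0.134$, and the maximum in (18) is at most $(1+\eta)/2-0.1$. In this case the sum is at most $\omega(\nu)<0.1$, because $\zeta_i\le1$.

Moreover, $\hat e^Tg\le\sqrt{\nu^2-\eta^2}$. In both cases the Cauchy–Schwarz inequality gives

$$C\le\bar C:=\beta+1-w+\nu\sqrt{\beta+w^2}+0.36\,\omega(\nu).$$

Next, for $i\ne1$ we have

$$|\zeta_i-p_i|\le\max\{1,E_i\}\,|g_i|\le1.57|g_i|.$$

So outside index 1 the norm of $\tilde r-\tilde g$ is at most $\|r^k\|+1.57\nu\le1.66$. Since $Z\ge1.475/\nu$,

$$\frac{\delta\|\tilde r-\tilde g\|}{Z}\le2\delta^2+\frac{\|\tilde r-\tilde g\|^2}{8Z^2}\le2\delta^2+\frac18+0.16\nu^2 .$$

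Therefore (16) implies

$$1\le G(\nu)+2\delta^2,\qquad G(\nu)=\nu+\frac{\bar C}{\bar Z}+\frac18+0.16\nu^2. \tag{19}$$

Regard $G$ as a function of $\nu$, with $w$ and $\beta$ fixed and $t=\sqrt{1-\nu^2}$. The ratio $\bar C/\bar Z$ is a product of nonnegative, increasing, convex functions, so $G$ is increasing and convex on $(0,0.42]$.

For $\nu\le0.33$ we use $\delta^2\le0.33^2\le0.657-2F(0.33)$. For $\nu\ge0.33$ we use the convex bound on $\delta^2$ in (13). To contradict (19), it is thus enough to show that

$$G(\nu)+2\bigl(0.657-2F(\nu)\bigr)<1\qquad\text{for }\nu=0.33\text{ and }\nu=0.42. \tag{20}$$

At each of these two points we choose $K$ with $\bar C+K\omega(w)\le Kt$. By (14), we may replace $\beta$ in $\bar C$ by $\min\{2w-w^2,\,0.5511\}$. Then $\bar C+K\omega(w)$ is increasing in $w$ on $[0,0.33]$ and convex on $[0.33,0.5]$. So only two values of $w$ need checking:

| $\nu$ | $w$ | $\bar C\le$ | $t-\omega(w)\ge$ | $K$ |
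|---|---|---|---|---|
| 0.33 | 0.33 | 1.510 | 0.887 | 1.71 |
| 0.33 | 0.50 | 1.367 | 0.810 | 1.71 |
| 0.42 | 0.33 | 1.596 | 0.851 | 1.90 |
| 0.42 | 0.50 | 1.461 | 0.773 | 1.90 |

Now $\bar C/\bar Z\le K\nu/(1+t)$. At the two points, the left side of (20) is therefore at most

$$0.33+0.291+0.125+0.018+0.219=0.983$$

and

$$0.42+0.419+0.125+0.029+0.004=0.997,$$

respectively. This proves (20), so Case 2 is impossible too. ■

### D. Fixing the parameter and iteration complexity

*Theorem 7:* Let $0<\tau<1$, $0<\gamma\le1.48$ and $\gamma<\Gamma(\tau)$. There is an $n_0=n_0(\tau,\gamma)$ such that the following holds for every LO problem with $n\ge n_0$ and every strictly feasible start with $\Psi_0\le\tau$. All iterates are strictly feasible and satisfy $\Psi_k<1$. For $0<\varepsilon<n\mu_0$, the algorithm stops after at most

$$1+\left\lceil\frac{\sqrt n}{\gamma}\log\frac{n\mu_0}{\varepsilon}\right\rceil$$

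iterations.

*Proof:* By Lemma 2, convexity of $T$ and (8), we have $\Psi_1\le\max\{T(0),T(\tau)\}<\sigma_n$ for large $n$. So step 0 is not critical, and $\Psi_2<1$.

We show by induction on $k$ that $\Psi_0,\dots,\Psi_{k+2}<1$, and that steps $k$ and $k+1$ are not both critical with the same leading index. The case $k=0$ has just been proved. Let $k\ge1$. If step $k$ is not critical, the claim follows from Lemma 2. If it is critical, (H) holds by the induction hypothesis, and Lemmas 5 and 6 give the claim.

Strict feasibility follows from (4). The iteration bound follows from

$$(x^{k+1})^Ts^{k+1}=\mu_0(1-\theta)^k(n-\Psi_k).$$

This completes the proof. ■

## V. WORST-CASE PROBLEMS

### A. Leaving the neighborhood

*Theorem 8:* Let $0\le\tau<1$, $0<\theta<1$ and $n\ge2$. There is an LO problem with one equality constraint, and a strictly feasible start with $\Psi_0=\tau$, such that $\Psi_1=T(\tau)$ and the following holds. If $T(\tau)<1$, then $\Psi_2=T(T(\tau))$. Otherwise $(x^2,s^2)$ is not strictly feasible.

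In particular, for fixed $\tau>0$ and $\gamma$ and all large $n$, this run leaves the region $\Psi_s<1$ if $\gamma>\Gamma(\tau)$. It loses feasibility if $\gamma>2\sqrt{1-U^2}$.

*Proof:* Prescribe $\mu_0=1$, $d^0=e$ and $g^0=\sqrt\tau\,e_1$. Then (5) determines $d^1$ and $r^1$, with $\|r^1\|^2=T(\tau)$. Prescribe $g^1=\|r^1\|e_1$.

Let $A$ be the nonzero row $((r^1-g^1)/d^1)^T$. Then $\triangle s^1$ lies in the row space of $A$, and $A\triangle x^1=0$.

Let $r^0$ be the reflection of $g^0$ in the null space of $A$. Then $r^0+g^0$ lies in the null space and $r^0-g^0$ in the row space. Since $\|r^0\|^2=\tau<1$, we may start at $x^0=s^0=e-r^0>0$.

By Section II-B, the algorithm takes the prescribed steps. The claims follow from Lemma 2, (8) and $T(\tau)\to\beta+U^2$. ■

For $0<\tau<1$, let $\gamma^*(\tau)$ be the supremum of all $\gamma$ such that, for all large $n$, every run with $\Psi_0\le\tau$ stays in the region $\Psi_s<1$.

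*Corollary 1:* One has

$$\min\{1.48,\ \Gamma(\tau)\}\le\gamma^*(\tau)\le\Gamma(\tau).$$

In particular, $\gamma^*(\tau)=\Gamma(\tau)$ for $0.83\le\tau<1$, and $1.48\le\gamma^*(1/2)<1.68$.

*Proof:* Combine Theorems 7 and 8. The function $\Gamma$ decreases, $\Gamma(0.83)<1.48$ and $\Gamma(1/2)<1.68$. ■

*Remark 1:* By Theorem 8, a level set $\Psi_s\le1-w^2$ is invariant on all problems only if $T(1-w^2)\le1-w^2$. As $n\to\infty$ this requires $\beta\le2w(1-w)\le1/2$. So for $\sqrt2<\gamma\le1.48$, Theorem 7 holds although no such level set is invariant.

### B. Complementarity problems

Let $\mathcal L\subset R^{2n}$ be an $n$-dimensional subspace on which $\triangle x^T\triangle s=0$. Finding $(x,s)\in(x^0,s^0)+\mathcal L$ with $x,s\ge0$ and $xs=0$ is a monotone horizontal linear complementarity problem. The algorithm and its single-step analysis apply unchanged, with $(\triangle x,\triangle s)\in\mathcal L$. Theorem 7 does not.

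*Theorem 9:* Let $\tau=0.82$ and $\gamma=1.48$, values covered by Theorem 7. For all large $n$ there is such a complementarity problem with $\Psi_0=\tau$ and $\Psi_3>1.2$.

*Proof:* Prescribe $\mu_0=1$, $d^0=e$, and

$$g^0=\sqrt\tau\,e_1,\qquad g^1=\|r^1\|e_1,\qquad g^2=h_1e_1+h_2e_2 .$$

Choose $h_1$ to satisfy (6) for $k=1$, and $h_2$ to satisfy (4) for $k=2$. As in the proof of Lemma 5, equation (6) tends to $\lambda(th_1+u_1)=\beta+u_1\nu$, where

$$t^2=0.8790\ldots,\qquad \nu=0.3477\ldots,\qquad \lambda=1.2200\ldots$$

For large $n$ it follows that $|h_1|<0.02$ and $0.972<\Psi_2<0.974$. So $h_2$ exists and $0.97<h_2^2<1$. Lemma 3 gives $\Psi_3>1.2$.

By Lemma 1, the form $\triangle x^T\triangle s$ vanishes on the span of steps 1 and 2. This form has signature $(n,n)$, so the span extends to an $n$-dimensional subspace $\mathcal L$ on which it vanishes.

On $\mathcal L$ we have $\|\triangle x-\triangle s\|=\|\triangle x+\triangle s\|$, so the map $(\triangle x,\triangle s)\mapsto\triangle x-\triangle s$ is a bijection onto $R^n$. Hence $(r^0+g^0,\,r^0-g^0)\in\mathcal L$ for some $r^0$, and $\|r^0\|^2=\tau$. The start $x^0=s^0=e-r^0$ produces the prescribed steps. ■

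### C. Loss of feasibility from the central path

Leaving the region $\Psi_s<1$ need not destroy feasibility. The last example limits the update even if only feasibility is required and the start is exactly centered.

*Theorem 10:* Let $\gamma\ge1.85$. For all large $n$ there is an LO problem with at most two equality constraints, and a start with $\Psi_0=0$, such that one of the first three steps produces a negative variable.

*Proof:* For $\gamma>2$, use the construction of Theorem 8 with $\tau=0$. So let $\alpha=\gamma/2=0.925+\epsilon$, with $0\le\epsilon\le0.075$.

Start at $x^0=s^0=e$ and $\mu_0=1$. Step 0 is zero, and $\|r^1\|^2\to\alpha^2\ge0.855625$. Let $f$ be a unit vector orthogonal to $e_1,e_2,e$, with $\|f\|_\infty=o(1)$. Prescribe

$$g^1=\tfrac5{13}e_1-\tfrac45e_2-0.26\,\hat e+\eta f .$$

The squared norm of the first three terms tends to $0.85552\ldots$, so $\eta$ can be chosen to satisfy (4). Clearly $\|g^1\|_\infty<1$ for large $n$. For $k=1$ and up to $o(1)$,

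$$r^2=\tfrac1{13}e_1+\tfrac25e_2-\alpha\hat e,\qquad \tilde r=-\tfrac{25}{156}e_1-\tfrac{16}{15}e_2-\alpha\hat e,$$

$$\tilde g=\tfrac5{12}e_1-\tfrac43e_2-0.26\,\hat e+\eta f .$$

We solve (6) and (7) exactly by a vector $h'=e_1+\xi e_2+\chi\hat e$. The system for $(\xi,\chi)$ tends to the nonsingular system

$$\tfrac43\xi+0.26\chi=\tfrac5{12}+\tfrac{25}{2028}+\tfrac{32}{75}-\alpha^2,\qquad \tfrac{16}{15}\xi+\alpha\chi=\tfrac8{15}-\tfrac5{26}-0.26\alpha .$$

Its solution has

$$\chi=0.8\alpha-0.0936-\frac{0.36297\ldots}{\alpha-0.208},$$

which is increasing and concave in $\alpha$. Thus $0.14\le\chi\le0.1402+1.51\epsilon$, and the first equation gives $|\xi|\le0.0274+1.8\epsilon$. Consequently,

$$\lim\|h'\|^2\le1.0205+\epsilon<1.0215+1.85\epsilon\le\lim\|r^2\|^2 .$$

For large $n$ we can therefore add to $h'$ a vector orthogonal to $e_1,h',\tilde r,\tilde g$, so that the sum $g^2$ has norm $\|r^2\|$. It still satisfies (6) and (7).

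By (4) and Lemma 1, both $\triangle x^1$ and $\triangle x^2$ are orthogonal to both $\triangle s^1$ and $\triangle s^2$. Let the rows of $A$ be a basis of the span of $\triangle s^1$ and $\triangle s^2$. The algorithm then takes the prescribed steps. The first entry of $g^2$ is $1+\chi/\sqrt n>1$, so the first entry of $s^3$ is negative. ■

## VI. CONCLUSION

For large $n$ and the starting condition $\Psi_s\le1/2$ of [3], the update $1/(3\sqrt n)$ can be multiplied by $4.44$ without the iterates leaving the region $\Psi_s<1$. A factor $5.04$ can make them leave it, and a factor $5.55$ can destroy feasibility. For starting thresholds $0.83\le\tau<1$, the asymptotic limit for staying in this region is exactly $\Gamma(\tau)/\sqrt n$.

We have not determined $\gamma^*(\tau)$ for small $\tau$, nor the exact limit when only feasibility is required, and we have not computed $n_0$. Our proof uses orthogonality only between consecutive steps. Relations between steps further apart may narrow the remaining gaps.
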